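# Explosive Convexity in Learning Models: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Anderson and Smith's theorem on two state experimentation: above a threshold discount factor, the value function departs from its tangent at an extreme belief $x^*$ like $|x-x^*|^\alpha$, with $\alpha\in(1,2)$. In odds, the option of repeating a single action yields a linear inequality that this power solves exactly. That inequality gives both the lower bound and the existence of the asymptotic constant. One comparison gives the upper bound. The printed theorem needs three qualifications, and we show by example that none can be dropped.

## 1 Introduction

This paper concerns the value function $v$ of a Bayesian who experiments to learn which of two states obtains. The main result of Anderson and Smith (2006), their Proposition 2, describes $v$ near a fixed point $x^*$ of the belief process. For discount factors above an explicit threshold, it asserts that

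$$v(x)=\text{affine function}+c\,|x-x^*|^\alpha(1+o(1)),\qquad c>0,\quad 1<\alpha<2. \tag{1}$$

Their proof develops four lemmas on the limiting moments of posterior beliefs. It then traps the value of a fixed policy between two specially built sums of powers. Finally, it passes to the optimal value through the myopic policy and a hybrid operator. This yields upper and lower bounds of order $|x-x^*|^\alpha$. The two constants differ, so the limit in (1) is not reached.

We replace the myopic policy by one constant action, the one that is best under certainty. Its payoff is the affine part of (1), and so cancels. Written in odds $y$, what remains of the value function obeys

$$W(y)\ge\delta\,E\,W(yM),$$

where the likelihood ratio $M$ has a law that does not depend on $y$. The power $y^\alpha$ satisfies this with equality. There are no error terms to absorb, and the lower bound is immediate. Fatou's lemma applied to the same inequality gives the limit (Proposition 1). The upper bound is one comparison in the Bellman equation itself (Proposition 2). We use no result of Anderson and Smith, and no renewal or Tauberian theorem.

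Read literally, their statement is false. We prove it with three qualifications, each justified by a counterexample.

1. The $\alpha$-th moment of the ratio of posterior to prior must converge at some rate. Their proof uses a linear rate without listing it as a hypothesis. We allow any positive power.
2. At an interior belief, the threshold must be computed from the myopic policy. Their lower bound does so, but they treat the optimal policy as giving the same number. Above the myopic threshold, we show that the belief is not a fixed point at all.
3. The limit in (1) can fail when log likelihood ratios lie on a lattice. The two-sided bounds, which are what their argument addresses, need no such restriction.

Explosive convexity originates in the matching model of Anderson and Smith (2004). We know of no proof for the optimal value other than their 2006 one. The comparison method is theirs, and our upper bound is a trimmed version of theirs. Powers of the odds are familiar from continuous time experimentation, as in Bolton and Harris (1999). Our convergence argument adapts the extremal subsequence idea of Erdős, Feller, and Pollard (1949), and the lattice exception is standard for power laws (Goldie, 1991). The last counterexample is in the spirit of McLennan (1984) and Loertscher and McLennan (2012), who show that incomplete learning can be optimal. We do not treat Anderson and Smith's separate formula for the second derivative under a fixed policy, which their main theorem does not use.

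We illustrate the idea in §2 and state the model in §3. The proof occupies §4 and §5, and §6 applies it. The appendices cover unbounded likelihood ratios and the counterexamples.

## 2 A Motivational Example

Take Anderson and Smith's toy equation, and forget everything about the stage reward except that it is nonnegative. A positive continuous solution then obeys

$$W(y)\ge\delta\left[\tfrac12W(3y/2)+\tfrac12W(y/2)\right].$$

Choose $\alpha>1$ so that $y^\alpha$ gives equality. Then $u(y)=W(y)/y^\alpha$ is at least a weighted average of $u(3y/2)$ and $u(y/2)$. A path that starts below $1$ cannot climb past $1$ without landing in $[1,3/2]$. So one expects $u$ near zero to be at least its minimum on $[1,3/2]$, which is positive. We show that this reasoning applies unchanged to the learning model.

## 3 The Model

The state is $H$ or $L$, and $x$ is the probability of $H$. An action $a\in[0,1]$ yields an observed payoff $\sigma$ in a compact set, with state contingent densities $f^H(\sigma,a)$ and $f^L(\sigma,a)$ that are continuous in $a$. The unconditional density is $f=xf^H+(1-x)f^L$, and the posterior is $z=xf^H/f$. Write $E_{x,a}$ for expectation under $f$. The expected payoff $\pi(x,a)=E_{x,a}\sigma$ is continuous, and affine in $x$.

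For a discount factor $\delta<1$, the value function is the unique bounded solution of

$$v(x)=\max_a\{(1-\delta)\pi(x,a)+\delta E_{x,a}v(z)\}.$$

It is convex, being the supremum over strategies of payoffs affine in $x$. Since any action can be repeated forever, $v\ge\Pi\equiv\max_a\pi(\cdot,a)$.

Let $a^*(x)$ be an optimal policy, and $a_0(x)$ a myopic one, maximizing $\pi(x,\cdot)$. A belief $x^*$ is a *fixed point* if $z=x^*$ almost surely under $a^*(x^*)$. Both $0$ and $1$ are fixed points. We maintain Anderson and Smith's Assumptions 6, 8, and 9.

**Assumption 1** The limit $\bar a=\lim_{x\to x^*}a_0(x)$ exists.

**Assumption 2** The static value $\Pi$ is strictly convex.

**Assumption 3** For some affine $\ell$ and constant $C$, we have $0\le\Pi(x)-\ell(x)\le C(x-x^*)^2$.

Put $w=v-\ell$. Since $E_{x,a}z=x$,

$$w(x)=\max_a\{(1-\delta)[\pi(x,a)-\ell(x)]+\delta E_{x,a}w(z)\}. \tag{2}$$

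At a fixed point, $v(x^*)=\pi(x^*,a^*(x^*))\le\Pi(x^*)$, so $w(x^*)=0$. Elsewhere $w\ge\Pi-\ell>0$. By convexity, $w$ increases as $x$ moves away from $x^*$.

## 4 The Analysis with a Fixed Action

Let $x^*=0$. The case $x^*=1$ follows by exchanging the states.

Define $\phi(p)=\int f^H(\sigma,\bar a)^pf^L(\sigma,\bar a)^{1-p}\,d\sigma$. Anderson and Smith's threshold and exponent are given by

$$\delta^*\phi(2)=1\qquad\text{and}\qquad\delta\phi(\alpha)=1.$$

As this definition requires, $\phi(2)$ is finite. So $\phi(p)=EM^p$ on $[1,2]$, where $M=f^H(\sigma,\bar a)/f^L(\sigma,\bar a)$ and $\sigma$ is drawn in state $L$. Note that $\phi(2)=1+\operatorname{Var}M$, so $\delta^*<1$ exactly when $\bar a$ is informative.

Assume $\delta>\delta^*$. (At $\delta=\delta^*$ the exponent is $2$, outside the range in (1).) As $\phi$ is convex and continuous with $\phi(1)=1$, there is a unique root $\alpha\in(1,2)$, and $\delta\phi>1$ on $(\alpha,2]$.

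The line $\pi(\cdot,a_0(x))$ supports $\Pi$ at $x$. Its limit $\pi(\cdot,\bar a)$ is therefore the tangent at $0$, namely $\ell$. Choosing $\bar a$ in (2) gives $w(x)\ge\delta E_{x,\bar a}w(z)$. Now set

$$y=\frac{x}{1-x},\qquad W(y)=(1+y)\,w(x),\qquad u(y)=\frac{W(y)}{y^\alpha}.$$

The posterior odds are $yM$, and $f=f^L\cdot(1+yM)/(1+y)$. Hence

$$W(y)\ge\delta\,E\,W(yM),\qquad\text{while}\qquad y^\alpha=\delta\,E\,(yM)^\alpha. \tag{3}$$

Also, $W$ is positive, continuous, and increasing on $(0,\infty)$.

We need two standard facts.

**Lemma 1 (Comparison)** *Let $D$ be bounded above on an interval $S$. Suppose that at each $s\in S$, either $D(s)\le0$, or $D(s)\le\delta ED(Z)$ for some random variable $Z$ with values in $S$. Then $D\le0$ on $S$.*

**Proof:** If $m=\sup D$ were positive, then $D\le\delta m<m$ throughout $S$. □

Call $M$ *nonlattice* if there is no $q>1$ such that $M$ is almost surely zero or an integer power of $q$. Let $Y_n$ be a product of $n$ independent copies of $M$. For the next fact, compare Feller (1971, Chapter V).

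**Lemma 2** *Let $M$ be nonlattice and $r>1$. For every small enough $s>0$, there is an $n$ with $P(1<sY_n<r)>0$.*

**Proof:** Consider finite sums of real support points of $\log M$. Their differences form a dense subgroup of $\mathbb R$, so two sums $p,q$ obey $0<q-p<\log r$. Some support point is positive, as $\phi(2)>1$. Adding copies of it to both sums, we may take $p>0$. The sums $(k-j)p+jq$, for $0\le j\le k$, run from $kp$ to $kq$ in steps below $\log r$, and $kq\ge(k+1)p$ for large $k$. So for small $s$, some sum lies in the open interval $(-\log s,\,\log r-\log s)$. □

**Proposition 1** *Let $c=\liminf_{y\to0}u(y)$, possibly infinite. Then $c>0$. If $M$ is nonlattice, then $u(y)\to c$ as $y\to0$.*

**Proof:** We establish two claims.

**Claim 1:** *We have $c>0$, and for some $K>1$,*

$$\limsup_{\varepsilon\to0}\ \min_{[\varepsilon,K\varepsilon]}u\ \le\ c. \tag{4}$$

**Claim 2:** *If $M$ is nonlattice, then $\limsup_{y\to0}u(y)\le c$.*

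**Proof of Claim 1:** Suppose $M\le K$. (Anderson and Smith treat likelihood ratios as bounded in proving their Lemma 1. Appendix A removes the restriction.) Fix $\varepsilon>0$, and let $m>0$ be the minimum of $u$ on $[\varepsilon,K\varepsilon]$. Then $D(y)=my^\alpha-W(y)$ is nonpositive there, and $D(y)\le\delta ED(yM)$ for $y<\varepsilon$, by (3). Lemma 1 on $[0,K\varepsilon]$ gives $D\le0$. So $c\ge m$, which proves both assertions.

**Proof of Claim 2:** Suppose instead that $c<\infty$ and $u(y_k)\ge cr^\alpha$, for some $r>1$ and $y_k\to0$. Fix $t>0$ so small that Lemma 2 applies to all $s\le Kt$. By (4), there are $s_k\in[t,Kt]$ with $u(s_ky_k)\to c$. Pass to a subsequence with $s_k\to s$, and take $n$ from Lemma 2. By the definition of $c$,

$$\liminf_k\ \frac{W(s_ky_kY_n)}{y_k^\alpha}\ \ge\ c\,(sY_n)^\alpha.$$

This is strict on the event $1<sY_n<r$, where monotonicity of $W$ makes the left side at least $cr^\alpha$. Iterating (3) $n$ times and applying Fatou's lemma yields

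$$cs^\alpha=\lim_k\frac{W(s_ky_k)}{y_k^\alpha}\ >\ \delta^nE\,[c\,(sY_n)^\alpha]=cs^\alpha,$$

a contradiction. □

## 5 The Value Function Near a Fixed Point

At $x^*=0$, only an upper bound remains. Define $\Phi(p,x)=E_{x,a^*(x)}(z/x)^p$, and proceed symmetrically at $x^*=1$.

**Assumption 4 (Rate)** For some $\eta>0$, we have $\delta\Phi(\alpha,x)=1+O(x^\eta)$ as $x\to0$.

Anderson and Smith infer this estimate, with $\eta=1$, from continuity in the proof of their Proposition 1. They reuse that proof for $a^*$. We derive the estimate from primitives in §6.

For interior $x^*$, we use the smoothness they need in order to apply their Proposition 1 to the myopic policy.

**Assumption 5 (Differentiability)** The policy $a_0$ is differentiable at $x^*$. At $\bar a=a_0(x^*)$, both densities equal a common $\bar f$ and are differentiable in $a$.

Their formula for the interior threshold, applied to $a_0$, is

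$$\delta^*\int(1+\xi)^2\bar f\,d\sigma=1,\qquad\text{where}\quad\xi=x^*(1-x^*)\,a_0'(x^*)\,\frac{f_a^H-f_a^L}{\bar f}\quad\text{on }\{\bar f>0\}.$$

**Proposition 2** *Let Assumptions 1–3 hold, and let $\delta>\delta^*$.*

*(a) If $x^*\in\{0,1\}$ and Assumption 4 holds, then $[v(x)-\ell(x)]/|x-x^*|^\alpha$ lies between two positive constants near $x^*$. If $M$ is nonlattice, then for some $c\in(0,\infty)$,*

$$v(x)=\ell(x)+c\,|x-x^*|^\alpha(1+o(1))\qquad(x\to x^*).$$

*(b) If $x^*\in(0,1)$ and Assumption 5 holds, then $x^*$ is not a fixed point. So the interior case of (1) never arises.*

**Proof of Part (a):** Let $x^*=0$. Since $w(x)/x^\alpha=(1+y)^{\alpha-1}u(y)$, Proposition 1 leaves only $w(x)=O(x^\alpha)$ to prove.

Fix $\gamma$ with $\alpha<\gamma<\min(2,\alpha+\eta)$, and put $h(x)=2x^\alpha-x^\gamma$, which is positive on $(0,1]$. By Jensen's inequality, $\delta\Phi(\gamma,x)\ge\delta\Phi(\alpha,x)^{\gamma/\alpha}\to\delta^{1-\gamma/\alpha}>1$. So on some interval $(0,\varepsilon)$,

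$$h(x)-\delta E_{x,a^*(x)}h(z)=[\delta\Phi(\gamma,x)-1]\,x^\gamma+O(x^{\alpha+\eta})\ \ge\ x^2.$$

On the other hand, (2) and Assumption 3 give $w(x)-\delta E_{x,a^*(x)}w(z)\le Cx^2$. Choose $B\ge C$ with $w\le Bh$ on $[\varepsilon,1]$. Lemma 1 applied to $w-Bh$ gives $w\le Bh\le2Bx^\alpha$ on $[0,1]$.

**Proof of Part (b):** Suppose $x^*$ is a fixed point, and let $d=x-x^*\to0$. By Bayes' rule, under the action $a_0(x)$ the ratio $(z-x^*)/d$ tends to $1+\xi$ if the prior is $x$, and to $\xi$ if the prior is $x^*$.

By Fatou's lemma, we may fix $p\in(1,2)$ with $\delta\int|1+\xi|^p\bar f\,d\sigma>1$. By Fatou again, $|d|^p\le\delta E_{x,a_0(x)}|z-x^*|^p$ for $|d|$ below some $\varepsilon$. Also $w(x)\ge\delta E_{x,a_0(x)}w(z)$ by (2). Choose $b>0$ with $w\ge b|d|^p$ for $|d|\ge\varepsilon$. By Lemma 1, this bound holds everywhere.

Now try the action $a_0(x)$ at the belief $x^*$. The line $\pi(\cdot,a_0(x))-\ell$ is nonnegative at $x^*+d$ and at most $4Cd^2$ at $x^*+2d$. It is thus at least $-4Cd^2$ at $x^*$, and (2) gives

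$$0=w(x^*)\ \ge\ -4Cd^2+\delta b\,E_{x^*,a_0(x)}|z-x^*|^p.$$

Divide by $|d|^p$ and let $d\to0$. Fatou's lemma forces $\int|\xi|^p\bar f\,d\sigma=0$. Then $\delta^*=1$, contrary to $\delta>\delta^*$. □

## 6 Applications

**Explosive Convexity.** In the setting of Proposition 2(a), $w(0)=w'(0+)=0$. If $v''$ existed and were bounded near $0$, then $w(x)=O(x^2)$, contradicting the lower bound. So $v''$ is unbounded if it exists near an extreme belief.

**Checking the Rate.** Convexity gives $0\le w(z)\le w(1)z$. So (2) implies $(1-\delta)[\ell(x)-\pi(x,a^*(x))]\le\delta w(1)x$. As payoffs are bounded,

$$\pi(0,\bar a)-\pi(0,a^*(x))=O(x). \tag{5}$$

Suppose that $\pi(0,\bar a)-\pi(0,a)\ge k|a-\bar a|^m$ for some $k>0$ and $m\ge1$. Then $a^*(x)-\bar a=O(x^{1/m})$. Suppose also that the densities are bounded, bounded away from zero, and uniformly Lipschitz in $a$. Then $\int(f^H)^\alpha f^{1-\alpha}d\sigma$ is Lipschitz in $(x,a)$, and Assumption 4 holds with $\eta=1/m$.

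## A Proof of Claim 1 for Unbounded Likelihood Ratios

Fix $\gamma\in(\alpha,2)$, and let $g(t)=t^\alpha+At^\gamma-t^2$, where $A=(\delta\phi(2)-1)/(\delta\phi(\gamma)-1)$. Then

$$\delta Eg(tM)-g(t)=(\delta\phi(2)-1)(t^\gamma-t^2)\ge0\qquad\text{for }0\le t\le1.$$

Let $G=\max g>0$, and choose $K>1$ with $g\le-1$ on $[K,\infty)$. For $b\ge0$ and $\kappa,\varepsilon>0$, put

$$D(t)=bt^\alpha+\kappa g(t)-\varepsilon^{-\alpha}W(\varepsilon t).$$

This is bounded above, and $D(t)\le\delta ED(tM)$ for $t\le1$. So if $D\le0$ on $[1,\infty)$, then Lemma 1 gives $D\le0$ everywhere, whence $c\ge b+\kappa$.

Taking $b=0$, $\varepsilon=1$, and $\kappa=W(1)/G$ shows that $c>0$.

If (4) fails, then $c<\infty$, and for some $\kappa>0$ there are arbitrarily small $\varepsilon$ with $u\ge c+\kappa G$ on $[\varepsilon,K\varepsilon]$. Take $b=c$, so that $D\le0$ on $[1,K]$. Choose $T>K$, independent of $\varepsilon$, beyond which $ct^\alpha+\kappa g(t)\le0$. Then $D\le0$ on $[T,\infty)$. On $[K,T]$, we have $D(t)\le[c-u(\varepsilon t)]t^\alpha-\kappa$, which is negative for small $\varepsilon$ by the definition of $c$. Hence $c\ge c+\kappa$, a contradiction. □

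## B Three Counterexamples

All three examples have payoffs in $\{\pm N,\pm2N\}$, with $N$ large. The event $|\sigma|=2N$ has chance $(1+s(a))/2$ in state $H$ and $(1-s(a))/2$ in state $L$. Given $|\sigma|$, the sign is drawn independently of the state, so as to produce any desired conditional means $m_+(a)$ and $m_-(a)$ in $(-N,N)$. Then

$$\pi(x,a)=\tfrac12(m_++m_-)+(x-\tfrac12)\,s\,(m_+-m_-).$$

We can thus realize any continuous $\pi$ that is affine in $x$ and whose slope divided by $s(a)$ extends continuously.

**Example 1: The Limit Can Fail on a Lattice.** Let $\pi=2ax-a^2$, $s=1/3$, and $x^*=0$. Then $\Pi=x^2$, $\ell=0$, $M\in\{1/2,2\}$, and $\delta^*=2/3$. Actions do not affect information, so $a^*(x)=x$, and Assumptions 1–4 hold for $\delta>2/3$. The Bellman equation reads

$$W(y)=(1-\delta)\frac{y^2}{1+y}+\delta EW(yM).$$

The Mellin transform $\hat W(p)=\int_0^\infty W(y)y^{-p-1}dy$ converges for $1<\operatorname{Re}p<\alpha$, where it obeys

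$$[1-\delta\phi(p)]\,\hat W(p)=(1-\delta)\,\Gamma(2-p)\,\Gamma(p-1).$$

Take real $\tau\ne0$ with $2^{i\tau}=1$, so that $\phi(p+i\tau)=\phi(p)$. As $\Gamma$ has no zeros and $\phi'(\alpha)>0$, the quantity $\varepsilon\hat W(\alpha-\varepsilon+i\tau)$ has a nonzero limit as $\varepsilon\downarrow0$. But if $u(y)\to c$, this quantity would be

$$\varepsilon\int_0^1u(y)\,y^{\varepsilon-i\tau-1}dy+o(1)=\frac{c\,\varepsilon}{\varepsilon-i\tau}+o(1)\to0.$$

So (1) fails.

**Example 2: The Upper Bound Can Fail Without a Rate.** Keep $\pi$, $x^*$, and $\delta$. Let $s$ be continuous with values in $[1/3,1/2]$, with $s(a)=1/3+|\log a|^{-1/2}$ for small $a>0$. Assumptions 1–3 hold, and $a^*(x)\to0$ by (5). So $\Phi(p,x)\to\phi(p)$ for every $p$.

The myopic action $a=x$ has a likelihood ratio $M_x\le3$, and $W(y)\ge\delta EW(yM_x)$ as in (3). The $\alpha$-th moment of the likelihood ratio has a positive derivative in $s$. So $\delta EM_x^\alpha\ge1+k|\log x|^{-1/2}$ for some $k>0$ and all small $x$. Hence $g(y)=y^\alpha|\log y|$ satisfies

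$$\delta Eg(yM_x)\ge y^\alpha\left(1+k|\log x|^{-1/2}\right)(|\log y|-\log3)\ge g(y)$$

on some $(0,\varepsilon)$. Choose $b>0$ with $W\ge bg$ on $[\varepsilon,3\varepsilon]$. Lemma 1 extends this to $[0,3\varepsilon]$, so $w(x)/x^\alpha\to\infty$.

**Example 3: The Optimal Policy Gives the Wrong Interior Threshold.** Fix $\delta>4/5$. Let $x^*=1/2$ and $d=x-1/2$, and shift the actions to $[-1/2,1/2]$. Put $s(a)=\kappa\tanh(a/\kappa)$. The variance of the posterior is

$$V(d,a)=\frac{s^2(1/4-d^2)^2}{1/4-s^2d^2}.$$

For small $\kappa>0$, the function $F(d,a)=d^2-\delta V(d,a)/(1-\delta)$ has $F_{dd}\ge1$ and $F_d(\pm1/2,a)=\pm1$. So $F_d(d,a)=2a$ has a unique smooth solution $d=e(a)$, and $e(\pm1/2)=\pm1/2$. Let $\pi=2ad-I(a)$ be the tangent to $F(\cdot,a)$ at $e(a)$. Then

$$(1-\delta)\pi+\delta(d^2+V)\le d^2,$$

with equality exactly when $d=e(a)$. Since $e$ is onto, $v(x)=(x-1/2)^2$.

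Assumption 3 holds with $\ell=0$, because $\pi(\cdot,0)=0$ and $\pi\le d^2$. At $x^*$, only $a=0$ is myopically optimal, which gives Assumption 1. Since $I'(\pm1/2)=\pm1$, a myopic action at an interior belief solves $I'(a)=2d$. No action is then myopically optimal at two interior beliefs, which gives Assumption 2.

Finally, $e$ vanishes only at $0$, and $e'(0)=1$. So $x^*$ is a fixed point, and $a^*$ is smooth near it, with slope $1$ at $x^*$. Anderson and Smith's Assumption 7 therefore holds too. Along $a^*$,

$$E(z-x^*)^2/d^2=1+V/d^2\to5/4.$$

The threshold computed from $a^*$ is thus $4/5<\delta$, and yet $v$ is exactly quadratic.
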